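# Matrix log-concavity and the descent property of the primal-dual Newton direction for nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.**
We ask when a primal-dual interior point method for nonlinear semidefinite programming can use the exact Hessian without losing descent for the merit function of Yamakawa and Yamashita. We first fix the constraint $X(x)\succeq0$ and require that the Newton direction never ascends, for any convex objective and any affine equality constraints. This is decided by the behavior of $X$ on the segments where it is positive definite. The NT direction has the property if and only if every $v^\top Xv$ is log-concave, and the HKM direction if and only if $X''\preceq X'X^{-1}X'$. A certain limit of commuting scalings has it if and only if every $v^\top X^{-1}v$ is log-convex, and no commuting scaling has it otherwise. The three classes are strictly nested and go beyond matrix concavity. On each class we prove global convergence for the barrier subproblem, provided that its domain is connected, its Hessian is positive definite and it has a solution.

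We then treat nonconvex problems. If the strong second order sufficient condition holds with half of its sigma term, the HKM Newton matrix is positive definite at all nearby interior points for small barrier parameters. At a strictly complementary and nondegenerate KKT point, no scaling improves the fraction $1/2$, and the fraction for the NT direction is zero. A correction that vanishes on the central path recovers the whole term.

**Key Words.**
Nonlinear semidefinite programming, primal-dual interior point method, merit function, commuting scalings, matrix log-concavity, sigma term

## 1 Introduction

Our subject is the nonlinear semidefinite programming (SDP) problem

$$\begin{array}{ll}\underset{x\in\mathbf R^n}{\text{minimize}} & f(x),\\ \text{subject to} & g(x)=0,\quad X(x)\succeq0,\end{array}\tag{1.1}$$

with $C^2$ functions $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $X:\mathbf R^n\to\mathbf S^d$. Here $\mathbf S^d$ is the space of real symmetric matrices of order $d$.

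Yamashita, Yabe and Harada [18] and Kato, Yabe and Yamashita [4] developed line search interior point methods for (1.1). Yamakawa and Yamashita [15] gave such a method with a simple differentiable merit function $F$, which extends that of Forsgren and Gill [3]. Their Newton direction descends for $F$ when

$$M=G+H+\frac1\mu J_g(x)^\top J_g(x)$$

is positive definite. Here $\mu$ is the barrier parameter and $G$ is the Hessian of the Lagrangian or a substitute for it. The matrix $H$ depends on a scaling that makes $X(x)$ commute with its multiplier $Z$. The usual scalings are the HRVW/KSH/M choice (HKM for short) and the Nesterov–Todd (NT) choice.

Two kinds of results support the use of the exact Hessian. The first concerns convex $f$, affine $g$ and matrix concave $X$, which is the setting of [15, Theorem 4]. There $G$ and $H$ are separately positive semidefinite, so the scaling does not matter. The second is local. Yamashita and Yabe [17] proved that the unscaled Newton equations are nonsingular at a regular solution. The scaled equations [16, 17] and degenerate solutions [8] have been analyzed near the central path. These results do not tell us how much negative curvature of $G$ the matrix $H$ can absorb at a general interior point.

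The aim of this paper is to determine that amount. It turns out to depend on the scaling, and we obtain the following results.

(i) We characterize the functions $X$ for which the exact Newton direction never ascends, for any convex $f$ and affine $g$. The NT and HKM choices correspond to two different notions of matrix log-concavity. A third notion describes the limit of what commuting scalings can do, and an explicit direction attains it (Theorem 1).

(ii) The level boundedness and global convergence results of [15] extend to these three classes, under a connectedness and a positive definiteness assumption (Theorem 2). This covers a bilinear matrix inequality on which the HKM matrix is always positive definite and the NT matrix is not (Example 2).

(iii) Near a KKT point of a general problem, the HKM choice always supplies half of the sigma term of the second order condition. If the eigenvalues of $X(x)Z$ have ratio at most $\kappa$, the fractions are $(1+\kappa^{-1})/2$ for HKM and $\kappa^{-1/2}$ for NT (Theorem 3). Under strict complementarity and nondegeneracy these fractions are sharp, and no scaling guarantees more than $1/2$ at all nearby interior points (Theorem 4).

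The notion that belongs to the HKM choice is, along lines, the matrix log-concavity that Raufi [9] derived from the curvature of vector bundles. To our knowledge it has not been connected with search directions before.

Section 2 recalls the method and describes scalings by means of eigenvalues. Section 3 proves (i) and (ii), and Section 4 proves (iii). Section 5 gives examples, and Section 6 concludes the paper.

We write $\langle A,B\rangle\equiv\operatorname{tr}(A^\top B)$. The symbols $\|\cdot\|_F$, $A^\dagger$ and $J_g$ stand for the Frobenius norm, the Moore–Penrose inverse and the Jacobian of $g$. All projectors are orthogonal. We set

$$\Omega\equiv\{x\mid X(x)\succ0\},\qquad \mathcal W\equiv\{w=(x,y,Z)\mid x\in\Omega,\ y\in\mathbf R^m,\ Z\succ0\},$$

and $\varphi(x)\equiv-\log\det X(x)$ on $\Omega$. The derivative of $X$ is $\mathcal A(x):\mathbf R^n\to\mathbf S^d$, with adjoint $\mathcal A^*(x)$. Finally, $(A\odot B)U\equiv\frac12(AUB^\top+BUA^\top)$. We often omit the argument $x$.

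## 2 Preliminaries

In this section, we recall the merit function and the Newton direction of [15]. We then bring the scalings into a diagonal form.

### 2.1 The merit function and the Newton type method

Let $L(w)\equiv f(x)-g(x)^\top y-\langle X(x),Z\rangle$ and $\mu,\nu>0$. A point $w\in\mathcal W$ is a *shifted perturbed KKT point* if

$$\nabla_xL(w)=0,\qquad g(x)+\mu y=0,\qquad X(x)Z=\mu I.$$

The merit function is $F\equiv F_{BP}+\nu F_{PD}$, where

$$F_{BP}(x)\equiv f+\frac1{2\mu}\|g\|^2+\mu\varphi,\qquad F_{PD}(w)\equiv\frac1{2\mu}\|g+\mu y\|^2+\langle X,Z\rangle-\mu\log\det(XZ).$$

For a linear operator $\mathcal H$ on $\mathbf S^d$, put $H\equiv\mathcal A^*\mathcal H\mathcal A$ and $M\equiv G+H+\frac1\mu J_g^\top J_g$. A *Newton direction* is a solution $\Delta w=(\Delta x,\Delta y,\Delta Z)$ of

$$\begin{aligned}M\Delta x&=-\nabla F_{BP}(x),\\ \mu\Delta y&=-(g+\mu y+J_g\Delta x),\\ \Delta Z&=\mu X^{-1}-Z-\mathcal H\mathcal A\Delta x.\end{aligned}\tag{2.1}$$

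Unless we say otherwise, $G=\nabla^2_{xx}L(w)$.

A *scaling* is a nonsingular matrix $T$. With $\widetilde X\equiv TXT^\top$ and $\widetilde Z\equiv T^{-\top}ZT^{-1}$, it defines

$$\mathcal H_T\equiv(T^\top\odot T^\top)(\widetilde X\odot I)^{-1}(\widetilde Z\odot I)(T\odot T).$$

The scaling is *commuting* if $\widetilde X\widetilde Z=\widetilde Z\widetilde X$. This class is due to Monteiro and Zhang [6], and for it (2.1) is the direction of [15, Theorem 5]. The HKM choice has $\widetilde X=I$, and the NT choice has $\widetilde X=\widetilde Z$.

The following is Algorithm 2 of [15] without its stopping test.

**Algorithm 1**

**Step 0.** Take $\beta,\varepsilon_0,\tau\in(0,1)$ and $w_0\in\mathcal W$, and put $j=0$.

**Step 1.** Choose $\mathcal H$ and compute $\Delta w_j$ from (2.1) at $w_j$.

**Step 2.** Let $\bar\alpha_j$ be the largest $\alpha\in(0,1]$ with $\alpha\mathcal A(x_j)\Delta x_j\succeq-\tau X(x_j)$ and $\alpha\Delta Z_j\succeq-\tau Z_j$. Let $\alpha_j$ be the first $\alpha$ among $\bar\alpha_j,\bar\alpha_j\beta,\bar\alpha_j\beta^2,\dots$ such that $w_j+\alpha\Delta w_j\in\mathcal W$ and

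$$F(w_j+\alpha\Delta w_j)\le F(w_j)+\varepsilon_0\alpha\langle\nabla F(w_j),\Delta w_j\rangle.$$

**Step 3.** Put $w_{j+1}=w_j+\alpha_j\Delta w_j$, increase $j$ by one and return to Step 1. □

### 2.2 Scalings and means

Let $X,Z\succ0$. A *frame* is a matrix $R$ such that

$$X=RR^\top,\qquad R^\top ZR=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d).$$

The $\lambda_i$ are the eigenvalues of $XZ$, and $\lambda_{\min},\lambda_{\max}$ denote the extreme ones. We call $\mathcal H$ a *mean operator* if, for some frame,

$$\mathcal HD=R^{-\top}\,[m_{ij}P_{ij}]\,R^{-1},\qquad P\equiv R^{-1}DR^{-\top},$$

where $m_{ij}=m_{ji}$ lies between $\lambda_i$ and $\lambda_j$. Such an operator is self-adjoint, and

$$\langle D,\mathcal HD\rangle=\sum_{i,j}m_{ij}P_{ij}^2.\tag{2.2}$$

If $m_{ij}$ is a function of $(\lambda_i,\lambda_j)$, then $[m_{ij}P_{ij}]$ can be written with the spectral projectors of $\Lambda$. In that case $\mathcal H$ does not depend on the frame.

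The next proposition is the standard diagonalization of the commuting class; compare [6, 13].

**Proposition 1**

(a) *If $T$ is commuting, then $\mathcal H_T$ is a mean operator with*

$$m_{ij}=\frac{\lambda_ia_j+\lambda_ja_i}{a_i+a_j},$$

*where $a_1,\dots,a_d$ are the eigenvalues of $\widetilde X$. Every frame and every positive vector $a$ arise in this way.*

(b) *Let $D\in\mathbf S^d$, and suppose that $X^{-1}DZ$ is symmetric. Then $\mathcal HD=X^{-1}DZ$ for every mean operator, and also for $\mathcal H=\mathcal H_T$ with any nonsingular $T$.*

**Proof.** (a) Take an orthogonal $U$ with $U^\top\widetilde XU=\operatorname{diag}(a)$ and $U^\top\widetilde ZU=\operatorname{diag}(b)$. Then $R=T^{-1}U\operatorname{diag}(a)^{1/2}$ is a frame with $\lambda_i=a_ib_i$. In the basis $U$, the operator $(\widetilde X\odot I)^{-1}(\widetilde Z\odot I)$ multiplies the $(i,j)$ entry by $(b_i+b_j)/(a_i+a_j)$. Since $T=U\operatorname{diag}(a)^{1/2}R^{-1}$, we get $m_{ij}=a_ia_j(b_i+b_j)/(a_i+a_j)$. For the converse, take $T=\operatorname{diag}(a)^{1/2}R^{-1}$.

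(b) In a frame, the assumption reads $P\Lambda=\Lambda P$. Thus $P_{ij}\ne0$ forces $m_{ij}=\lambda_i=\lambda_j$, which settles the case of mean operators. For general $T$, the symmetric matrices $\widetilde S=T^{-\top}X^{-1}DZT^{-1}$ and $\widetilde D=TDT^\top$ satisfy $\widetilde X\widetilde S=\widetilde D\widetilde Z$. Taking symmetric parts gives $(\widetilde X\odot I)\widetilde S=(\widetilde Z\odot I)\widetilde D$, and hence $\mathcal H_TD=T^\top\widetilde ST=X^{-1}DZ$. □

Three mean operators will be important.

(i) The *NT operator* has $a_i=\sqrt{\lambda_i}$, so that $m_{ij}=\sqrt{\lambda_i\lambda_j}$.

(ii) The *HKM operator* has $a_i=1$, so that $m_{ij}=(\lambda_i+\lambda_j)/2$.

(iii) The *maximal operator* has $m_{ij}=\max\{\lambda_i,\lambda_j\}$.

By (2.2), the maximal operator dominates all mean operators. It is the limit as $p\to\infty$ of the commuting scalings with $a_i=\lambda_i^{-p}$, which are of the power type considered by Muramatsu [7]. Like the NT operator, it is obtained from one eigenvalue decomposition.

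We next extend the descent formula [15, Theorem 6] to all mean operators. The proof uses only symmetry and the equations $\mathcal HX=Z$, $\mathcal HZ^{-1}=X^{-1}$, which underlie the scalings of Tunçel [14].

**Proposition 2** *Let $\mathcal H$ be a mean operator and let $G$ be any symmetric matrix. Every solution of (2.1) satisfies*

$$\langle\nabla F(w),\Delta w\rangle=-\Delta x^\top M\Delta x-\frac\nu\mu\|g+\mu y\|^2-\nu\sum_{i=1}^d\frac{(\lambda_i-\mu)^2}{\lambda_i}.\tag{2.3}$$

**Proof.** The first term is $\nabla F_{BP}^\top\Delta x$. Differentiation gives

$$\langle\nabla F_{PD},\Delta w\rangle=\frac1\mu(g+\mu y)^\top(J_g\Delta x+\mu\Delta y)+\langle Z-\mu X^{-1},\mathcal A\Delta x\rangle+\langle X-\mu Z^{-1},\Delta Z\rangle.$$

By Proposition 1 (b), $\mathcal H(X-\mu Z^{-1})=Z-\mu X^{-1}$. Hence the terms containing $\mathcal A\Delta x$ cancel when (2.1) is inserted. What remains is $-\frac1\mu\|g+\mu y\|^2-\langle X-\mu Z^{-1},Z-\mu X^{-1}\rangle$. In a frame, the last inner product equals $\sum_i(\lambda_i-\mu)^2/\lambda_i$. □

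## 3 Log-concave constraints and the descent property

In this section, we introduce three conditions on $X$ and match them with the three operators above. We then prove global convergence with the exact Hessian.

### 3.1 Three kinds of matrix log-concavity

For $x\in\Omega$ and $u\in\mathbf R^n$, let $D$ and $E$ be the first and second derivatives of $t\mapsto X(x+tu)$ at $t=0$. We consider the following conditions.

**(C1)** For every $v\ne0$, the function $\log(v^\top X(x)v)$ is concave on every segment in $\Omega$.

**(C2)** $E\preceq DX(x)^{-1}D$ for all $x\in\Omega$ and $u\in\mathbf R^n$.

**(C3)** For every $v\neq0$, the function $\log(v^\top X(x)^{-1}v)$ is convex on every segment in $\Omega$.

For $d=1$, all three say that $X$ is log-concave. To compare them in general, write $X(x)=RR^\top$ and put $P=R^{-1}DR^{-\top}$ and $Q=R^{-1}ER^{-\top}$. For a projector $\Pi$ and $k=1,2,3$, define

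$$q_k(\Pi)\equiv\|\Pi P\Pi\|_F^2+(k-1)\|\Pi P(I-\Pi)\|_F^2-\langle\Pi,Q\rangle.$$

**Lemma 1** *For $k=1,2,3$ and any choice of the factors $R$, the following are equivalent.*

(a) *Condition (C$k$) holds.*

(b) *$q_k(\Pi)\ge0$ for all $x\in\Omega$, $u\in\mathbf R^n$ and all projectors of rank one.*

(c) *$q_k(\Pi)\ge0$ for all $x\in\Omega$, $u\in\mathbf R^n$ and all projectors.*

*Moreover, $q_k(I)=u^\top\nabla^2\varphi(x)u$.*

**Proof.** We have

$$R^{-1}X(x+tu)R^{-\top}=I+tP+\tfrac12t^2Q+o(t^2),$$

and the inverse of this matrix is $I-tP+t^2(P^2-\frac12Q)+o(t^2)$. For a unit vector $e$, these expansions give, with derivatives taken at $t=0$,

$$\begin{aligned}q_1(ee^\top)&=(e^\top Pe)^2-e^\top Qe=-\big(\log v^\top X(x+tu)v\big)'', && v=R^{-\top}e,\\ q_2(ee^\top)&=\|Pe\|^2-e^\top Qe=v^\top(DX^{-1}D-E)v, && v=R^{-\top}e,\\ q_3(ee^\top)&=2\|Pe\|^2-(e^\top Pe)^2-e^\top Qe=\big(\log v^\top X(x+tu)^{-1}v\big)'', && v=Re.\end{aligned}$$

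Hence (a) and (b) are equivalent.

For a general $\Pi$, choose an orthonormal basis $\{e_l\}$ of its range that consists of eigenvectors of $\Pi P\Pi$. Then $\|\Pi P\Pi\|_F^2=\sum_l(e_l^\top Pe_l)^2$ and $\|\Pi P\|_F^2=\sum_l\|Pe_l\|^2$. Therefore $q_k(\Pi)=\sum_lq_k(e_le_l^\top)$, and (b) is equivalent to (c). Finally, $q_k(I)=\operatorname{tr}(P^2-Q)$ is the second derivative of $\varphi(x+tu)$ at $t=0$. □

**Remark 1** A positive concave function is log-concave, and $q_1\le q_2\le q_3$. Thus

$$X\text{ is matrix concave}\ \Rightarrow\ \text{(C1)}\ \Rightarrow\ \text{(C2)}\ \Rightarrow\ \text{(C3)}\ \Rightarrow\ \nabla^2\varphi\succeq0\text{ on }\Omega.\tag{3.1}$$

Example 1 shows that no arrow can be reversed. Condition (C2) is the log-concavity of [9, Definition 2] for the restrictions of $X$ to segments. That it implies the last two properties in (3.1) also follows from [9, Propositions 2.1 and 2.4].

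The next identity connects these conditions with the scalings. Put

$$m^{(k)}_{ij}\equiv\min\{\lambda_i,\lambda_j\}+\frac{k-1}2|\lambda_i-\lambda_j|.$$

For $k=1,2,3$, this is the minimum, the arithmetic mean and the maximum of $\lambda_i,\lambda_j$.

**Lemma 2** *Let $R$ be a frame of $(X(x),Z)$, and let $\Pi_s$ be the coordinate projector onto the indices $i$ with $\lambda_i>s$. Then*

$$\sum_{i,j}m^{(k)}_{ij}P_{ij}^2-\langle Z,E\rangle=\int_0^\infty q_k(\Pi_s)\,ds.$$

*Under (C$k$), this number is at least $\lambda_{\min}\,u^\top\nabla^2\varphi(x)u\ge0$.*

**Proof.** We integrate the three terms of $q_k$ separately:

$$\begin{aligned}\int_0^\infty\|\Pi_sP\Pi_s\|_F^2\,ds&=\sum_{i,j}\min\{\lambda_i,\lambda_j\}P_{ij}^2,\\ \int_0^\infty\|\Pi_sP(I-\Pi_s)\|_F^2\,ds&=\sum_{i,j}\max\{\lambda_i-\lambda_j,0\}P_{ij}^2=\frac12\sum_{i,j}|\lambda_i-\lambda_j|P_{ij}^2,\\ \int_0^\infty\langle\Pi_s,Q\rangle\,ds&=\langle\Lambda,Q\rangle=\langle Z,E\rangle.\end{aligned}$$

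This proves the identity. The bound follows from Lemma 1, because $\Pi_s=I$ for $s<\lambda_{\min}$. □

### 3.2 Characterization of the descent property

Fix the function $X$. A *rule* assigns a mean operator to each pair $(x,Z)$ with $x\in\Omega$ and $Z\succ0$. By Proposition 1, any choice of commuting scalings $T(x,Z)$ is a rule.

We call a rule *safe* if $\langle\nabla F(w),\Delta w\rangle\le0$ for every convex $C^2$ function $f$, every affine $g$, all $\mu,\nu>0$, all $w\in\mathcal W$ and every solution of (2.1).

For affine $g$ we have $M=\nabla^2f+\frac1\mu J_g^\top J_g+N$, where the symmetric matrix $N$ is given by

$$u^\top Nu=\langle D,\mathcal HD\rangle-\langle Z,E\rangle.$$

**Theorem 1** *A rule is safe if and only if $N\succeq0$ for all $x\in\Omega$ and $Z\succ0$. Moreover, the following statements hold.*

(a) *The NT rule is safe if and only if (C1) holds. In that case every rule is safe.*

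(b) *The HKM rule is safe if and only if (C2) holds.*

(c) *The maximal rule is safe if and only if (C3) holds. If (C3) fails, then no rule is safe.*

**Proof.** If $N\succeq0$ everywhere, then $M\succeq0$, and the rule is safe by (2.3).

Conversely, let $Nu=-\gamma u$ at some $(x,Z)$, with $\gamma>0$ and $\|u\|=1$. Take $g\equiv0$ and $y=0$. For $t>0$, choose a linear $f$ with $\nabla F_{BP}(x)=\gamma tu$. Then $M=N$, and $\Delta x=tu$ yields a solution of (2.1). The right side of (2.3) is $\gamma t^2$ minus a constant, which is positive for large $t$. So the rule is not safe.

By (2.2) and Lemma 2, condition (C$k$) implies $N\succeq0$ whenever $m_{ij}\ge m^{(k)}_{ij}$. This proves all the sufficiency claims.

Now suppose that (C$k$) fails. By Lemma 1, $q_k(ee^\top)<0$ for some $x$, $u$ and unit vector $e$. After multiplying $R$ on the right by an orthogonal matrix, we may assume that $e$ is the first coordinate vector. Put

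$$Z=R^{-\top}\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)R^{-1},$$

and use the NT, HKM or maximal operator according as $k=1,2$ or $3$. Then $m_{11}=1$. For $i,j>1$, we have $m_{1j}\to(k-1)/2$ and $m_{ij}\to0$ as $\varepsilon\downarrow0$. Hence

$$u^\top Nu\to P_{11}^2+(k-1)\sum_{j>1}P_{1j}^2-Q_{11}=q_k(ee^\top)<0,$$

and that rule is not safe. For $k=3$ the same follows for every rule, since the maximal operator dominates all mean operators. □

### 3.3 Global convergence with the exact Hessian

We now replace the matrix concavity in [15, Theorem 4] by any of the three conditions.

**Theorem 2** *Let $\mu,\nu>0$ and $k\in\{1,2,3\}$, and make the following assumptions.*

(i) *The function $f$ is convex and $g$ is affine.*

(ii) *The set $\Omega$ is connected and (C$k$) holds.*

(iii) *The matrix $\nabla^2F_{BP}(x)$ is positive definite on $\Omega$.*

(iv) *A shifted perturbed KKT point exists.*

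*Then $\Omega$ is convex, the shifted perturbed KKT point $w_\mu$ is unique, and every level set $\{w\in\mathcal W\mid F(w)\le\alpha\}$ is compact.*

*Let Algorithm 1 use the exact Hessian, with arbitrary mean operators if $k=1$, the HKM operator if $k=2$, and the maximal operator if $k=3$. Then*

$$M\succeq\min\{1,\lambda_{\min}/\mu\}\,\nabla^2F_{BP}(x)\succ0\quad\text{on }\mathcal W,\tag{3.2}$$

*and $w_j\to w_\mu$ for every $w_0\in\mathcal W$.*

**Proof.** We first show that $\Omega$ is convex. The level sets of $\varphi$ are closed in $\mathbf R^n$, and $\varphi$ is convex on segments in $\Omega$ by (3.1). Let $[a,b]$ and $[b,c]$ lie in $\Omega$, and consider the set of $z\in[b,c]$ with $[a,z]\subset\Omega$. This set contains $b$ and is relatively open. It is also closed, because $\varphi\le\max\{\varphi(a),\varphi(b),\varphi(c)\}$ on all these segments $[a,z]$. Hence $[a,c]\subset\Omega$. Any two points of the open connected set $\Omega$ are joined by a polygon, so $\Omega$ is convex.

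Next we treat the level sets. A point is a shifted perturbed KKT point exactly when $\nabla F_{BP}(x)=0$, $y=-g(x)/\mu$ and $Z=\mu X(x)^{-1}$. By (iii) and (iv), $F_{BP}$ has exactly one minimizer, and so $w_\mu$ is unique. Extended by $+\infty$ outside $\Omega$, the function $F_{BP}$ is closed and convex, and it has a nonempty bounded level set. All its level sets are therefore compact [10, Corollary 8.7.1]. Furthermore,

$$F_{PD}(w)=\frac1{2\mu}\|g+\mu y\|^2+\sum_i(\lambda_i-\mu\log\lambda_i)$$

is bounded below. Thus, on a level set of $F$, the point $x$ stays in a compact subset of $\Omega$ and $F_{PD}$ is bounded above. It follows that $y$ is bounded and that the $\lambda_i$ stay in a compact subset of $(0,\infty)$. Since $\lambda_{\min}X^{-1}\preceq Z\preceq\lambda_{\max}X^{-1}$, the level set is compact.

Lemma 2 gives $N\succeq\lambda_{\min}\nabla^2\varphi$. As $\nabla^2F_{BP}=\nabla^2f+\frac1\mu J_g^\top J_g+\mu\nabla^2\varphi$ is a sum of positive semidefinite matrices, we obtain (3.2).

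Finally, we prove convergence. By (2.3) and (3.2), $\Delta w_j$ is a descent direction unless $w_j=w_\mu$, in which case it is zero. So the algorithm is well defined and stays in a compact level set $\mathcal L$. On $\mathcal L$, the operators $\mathcal H$ are bounded by (2.2), and $M$ is bounded and uniformly positive definite. Hence $\{\Delta w_j\}$ is bounded and $\inf_j\bar\alpha_j>0$.

Suppose that $\langle\nabla F(w_j),\Delta w_j\rangle\le-\eta<0$ for infinitely many $j$. The gradient $\nabla F$ is uniformly continuous on a compact neighborhood of $\mathcal L$ in $\mathcal W$. So there is $\alpha_\eta>0$ such that, for these $j$, every $\alpha\le\alpha_\eta$ passes the tests of Step 2. Then $\alpha_j\ge\min\{\bar\alpha_j,\beta\alpha_\eta\}$, and $F$ drops by a fixed amount infinitely often. This is impossible on $\mathcal L$.

Therefore all three terms in (2.3) tend to zero. We get $\Delta x_j\to0$, hence $\nabla F_{BP}(x_j)\to0$, together with $g(x_j)+\mu y_j\to0$ and $\lambda_i\to\mu$. Thus $w_\mu$ is the only accumulation point of $\{w_j\}$. □

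**Remark 2** In [15, Theorem 4], $X$ is matrix concave on $\Omega$ and $\mathcal A(x)$ is injective. These assumptions imply (ii) with $k=1$, and they imply (iii) because $u^\top\nabla^2\varphi\,u\ge\|P\|_F^2>0$ for $u\neq0$. Theorem 2 therefore contains that result. It needs no bound on the scalings.

**Remark 3** Under (i) and (ii), a KKT point $w^*$ of (1.1) with $x^*\in\overline\Omega$ minimizes $f$ over $\{x\in\overline\Omega\mid g(x)=0\}$, although $L$ need not be convex in $x$. The argument is that of Lasserre [5] for scalar constraints. For $x$ in this set, the function $t\mapsto\langle Z^*,X(x^*+t(x-x^*))\rangle$ is nonnegative on $[0,1]$ and vanishes at $0$. Its derivative at $0$, which equals $\nabla f(x^*)^\top(x-x^*)$, is thus nonnegative.

## 4 Positive definiteness near a KKT point

In this section, $f$, $g$ and $X$ are arbitrary $C^2$ functions. We first give sufficient conditions for $M\succ0$ near a KKT point, and then show that their constants are sharp.

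Let $w^*=(x^*,y^*,Z^*)$ be a KKT point of (1.1). With $X^*\equiv X(x^*)$, this means that $\nabla_xL(w^*)=0$, $g(x^*)=0$, $X^*\succeq0$, $Z^*\succeq0$ and $X^*Z^*=0$. Let $\Pi_*$ be the projector onto the kernel of $X^*$. For $D=\mathcal A(x^*)u$, define

$$\Sigma(u)\equiv2\langle Z^*,D(X^*)^\dagger D\rangle,\qquad\psi_c(u)\equiv u^\top\nabla^2_{xx}L(w^*)u+c\,\Sigma(u),$$

$$\mathcal C\equiv\{u\mid J_g(x^*)u=0,\ \Pi_*DZ^*=0\}.$$

The form $\Sigma\ge0$ is the *sigma term*, which expresses the curvature of the semidefinite cone [2, 11]. When the multiplier is unique, positivity of $\psi_1$ on $\mathcal C\setminus\{0\}$ is the strong second order sufficient condition of Sun [12].

### 4.1 Sufficient conditions

For $w\in\mathcal W$, let $\kappa(w)\equiv\lambda_{\max}/\lambda_{\min}$. This ratio equals one at shifted perturbed KKT points. We set

$$\omega(\kappa)\equiv\frac{1+\kappa^{-1}}2\ \text{ for the HKM operator},\qquad\omega(\kappa)\equiv\kappa^{-1/2}\ \text{ for the NT operator}.$$

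**Lemma 3** *Let $\mathcal H$ be the HKM or the NT operator at $w\in\mathcal W$, and let $0\preceq Y\preceq X^{-1}$. Then*

$$\langle D,\mathcal HD\rangle\ge2\,\omega(\kappa(w))\operatorname{tr}\big(DYD(Z-\lambda_{\max}Y)\big)\quad\text{for all }D\in\mathbf S^d.$$

**Proof.** The form $[U,V]\equiv\operatorname{tr}(DUDV)$ is symmetric and bilinear, and it is nonnegative for $U,V\succeq0$. Put $Z'=Z-\lambda_{\max}Y$ and $\kappa=\kappa(w)$.

For the HKM operator, $\langle D,\mathcal HD\rangle=[X^{-1},Z]$. We have $Z\succeq\lambda_{\min}Y$ and $X^{-1}-Y\succeq\lambda_{\max}^{-1}Z'$. Hence

$$[X^{-1},Z]=[Y,Z]+[X^{-1}-Y,Z]\ge[Y,Z']+\lambda_{\min}[X^{-1}-Y,Y]\ge(1+\kappa^{-1})[Y,Z'].$$

For the NT operator, $\langle D,\mathcal HD\rangle=[V,V]$ with $V=R^{-\top}\Lambda^{1/2}R^{-1}$. Let $V_1=\lambda_{\min}^{1/2}Y$. Then $V-V_1\succeq0$. Since $V\succeq\lambda_{\max}^{-1/2}Z$, we also have $V-V_1\succeq\lambda_{\max}^{-1/2}Z'$. Hence

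$$[V,V]\ge2[V_1,V-V_1]\ge2\kappa^{-1/2}[Y,Z'].\qquad\square$$

The next theorem requires neither strict complementarity nor a constraint qualification.

**Theorem 3** *Let $\mathcal H$ be the HKM or the NT operator. Suppose that $c>0$ and that $\psi_c>0$ on $\mathcal C\setminus\{0\}$. Then there is $\delta>0$ such that*

$$\nabla^2_{xx}L(w)+\frac{c}{\omega(\kappa(w))}H+\frac1\mu J_g^\top J_g\succeq\delta I\tag{4.1}$$

*whenever $w\in\mathcal W$, $\|w-w^*\|\le\delta$ and $0<\mu\le\delta$. In particular, the following hold for all such $w$ and $\mu$.*

(a) *If $\omega(\kappa(w))\ge c$, then $M\succeq\delta I$.*

(b) *If $c=1/2$ and $\mathcal H$ is the HKM operator, then $M\succeq\delta I$.*

(c) *If $c=1$ and $G=\nabla^2_{xx}L(w)+\big(\omega(\kappa(w))^{-1}-1\big)H$, then $M\succeq\delta I$.*

**Proof.** Let $\varepsilon>0$, $\mu\le\varepsilon$ and $Y=(X+\varepsilon I)^{-1}$. By Lemma 3, the quadratic form of the matrix in (4.1) is at least

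$$\Phi_\varepsilon(w;u)\equiv u^\top\nabla^2_{xx}L(w)u+2c\operatorname{tr}\big(DYD(Z-\lambda_{\max}Y)\big)+\frac1\varepsilon\|J_gu\|^2,\qquad D=\mathcal A(x)u.$$

As $w\to w^*$, we have $\lambda_{\max}\le\langle X,Z\rangle\to0$. So $\Phi_\varepsilon(w;\cdot)$ converges to the quadratic form

$$\Phi^*_\varepsilon(u)=u^\top\nabla^2_{xx}L(w^*)u+2c\operatorname{tr}(DY_\varepsilon DZ^*)+\frac1\varepsilon p(u),$$

where now $D=\mathcal A(x^*)u$ and

$$Y_\varepsilon\equiv(X^*+\varepsilon I)^{-1}-\frac1\varepsilon\Pi_*,\qquad p(u)\equiv2c\,\|\Pi_*D(Z^*)^{1/2}\|_F^2+\|J_g(x^*)u\|^2.$$

The form $p$ is positive semidefinite, its kernel is $\mathcal C$, and $\psi_c$ is positive definite on this kernel. By the Finsler–Debreu lemma [1], $\psi_c+\varrho p$ is positive definite for some $\varrho>0$. Since $Y_\varepsilon\to(X^*)^\dagger$ as $\varepsilon\downarrow0$, the form $\Phi_\varepsilon^*$ is positive definite for small $\varepsilon$. Fixing such an $\varepsilon$ and taking $w$ close to $w^*$, we obtain (4.1).

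Statement (a) follows because $H\succeq0$. Statement (b) follows from (a), because $\omega>1/2$ for the HKM operator. Statement (c) is (4.1) itself. □

**Remark 4** For the HKM operator, the choice in (c) is

$$G=\nabla^2_{xx}L(w)+\frac{\kappa(w)-1}{\kappa(w)+1}H.$$

It has no parameter to tune, and it is the exact Hessian whenever $XZ$ is a multiple of $I$. By Proposition 2, the resulting direction descends for all $w$ and $\mu$ covered by (c), unless $w$ is already a shifted perturbed KKT point.

### 4.2 Sharpness of the constants

We say that *strict complementarity* holds if $X^*+Z^*\succ0$. Let the columns of $U_*$ be a basis of the kernel of $X^*$. We say that $x^*$ is *nondegenerate* if the map $u\mapsto\big(J_g(x^*)u,\ U_*^\top(\mathcal A(x^*)u)U_*\big)$ is onto $\mathbf R^m\times\mathbf S^s$, where $s$ is the dimension of that kernel.

**Theorem 4** *Suppose that strict complementarity and nondegeneracy hold, and let $u\in\mathcal C$.*

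(a) *If $\psi_{1/2}(u)<0$, then there are points $w_t\in\mathcal W$ with $w_t\to w^*$ as $t\downarrow0$, and vectors $u_t$, such that $u_t^\top Mu_t<0$ at $w_t$. This holds simultaneously for every $\mu>0$, every mean operator and every $\mathcal H_T$ with nonsingular $T$.*

(b) *Let $\mathcal H$ be the HKM or the NT operator, and let $1\le\bar\kappa<\infty$. If $\psi_{\omega(\bar\kappa)}(u)<0$, then there are points $w_t\in\mathcal W$ with $w_t\to w^*$ and $\kappa(w_t)\le\bar\kappa$ at which $M$ has a negative eigenvalue for every $\mu>0$.*

*In particular, the NT matrix has a negative eigenvalue at points arbitrarily close to $w^*$ as soon as $u^\top\nabla^2_{xx}L(w^*)u<0$.*

**Proof.** We begin with a normalization. Diagonalize $X^*$ and $Z^*$ by one orthogonal matrix, and rescale its columns to obtain a matrix $R_*$ with

$$R_*^{-1}X^*R_*^{-\top}=\operatorname{diag}(I,0),\qquad R_*^\top Z^*R_*=\operatorname{diag}(0,I).$$

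Replace $X(\cdot)$, $Z$, $T$ and each frame $R$ by $R_*^{-1}X(\cdot)R_*^{-\top}$, $R_*^\top ZR_*$, $TR_*$ and $R_*^{-1}R$. This changes none of $M$, $\kappa$, $\mathcal C$ and $\Sigma$. So we may assume that $X^*=\operatorname{diag}(I,0)$ and $Z^*=\operatorname{diag}(0,I)$, where a block may be empty. In this block form,

$$(\mathcal A(x^*)u)_{22}=0,\qquad\Sigma(u)=2\|K\|_F^2,\qquad K\equiv(\mathcal A(x^*)u)_{12}.$$

Next we construct the points. By nondegeneracy there is $\xi$ with $(\mathcal A(x^*)\xi)_{22}=I$. Let $x_t=x^*+t^2\xi$ and $S_t=\operatorname{diag}(I,tI)$. Then $S_t^{-1}X(x_t)S_t^{-1}\to I$. For small $t>0$ we therefore have $X(x_t)=R_tR_t^\top\succ0$, where

$$R_t\equiv S_t\big(S_t^{-1}X(x_t)S_t^{-1}\big)^{1/2},\qquad tR_t^{-1}\to\operatorname{diag}(0,I).$$

Let $B\in\mathbf S^s$. Surjectivity of a linear map persists under small perturbations, with bounded right inverses. Hence there are vectors $u_t\to u$ such that $J_g(x_t)u_t=0$ and $D_t\equiv\mathcal A(x_t)u_t$ has $(2,2)$ block $tB$. It follows that

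$$P_t\equiv tR_t^{-1}D_tR_t^{-\top}\ \to\ \bar P\equiv\begin{bmatrix}0&K\\K^\top&B\end{bmatrix}.$$

Given matrices $\Gamma_t\succ0$ that converge to some $\Gamma$ with $\Gamma_{22}=I$, put

$$Z_t=t^2R_t^{-\top}\Gamma_tR_t^{-1},\qquad w_t=(x_t,y^*,Z_t).$$

Then $w_t\in\mathcal W$ and $w_t\to w^*$. For every $\mu>0$,

$$u_t^\top Mu_t=u_t^\top\nabla^2_{xx}L(w_t)u_t+\langle D_t,\mathcal HD_t\rangle.\tag{4.2}$$

It remains to choose $B$ and $\Gamma_t$.

(a) Let $0<\theta<1$ and $B=(\theta-\theta^{-1})(K^\top K)^{1/2}$. Let $k_l$ be the positive singular values of $K$. In bases of singular vectors, $\bar P$ is the direct sum of a zero matrix and the blocks

$$k_l\begin{bmatrix}0&1\\1&\theta-\theta^{-1}\end{bmatrix}.$$

Such a block has the eigenvalues $\theta k_l$ and $-k_l/\theta$, with eigenvectors $(1,\theta)$ and $(\theta,-1)$. Choose a continuous function $\chi:\mathbf R\to(0,\infty)$ such that

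$$\chi(0)=1,\qquad\chi(\theta k_l)=\theta^{-2}+1-\theta^2,\qquad\chi(-k_l/\theta)=\theta^4\quad\text{for all }l.$$

Put $\Gamma_t=\chi(P_t)$, which tends to $\Gamma=\chi(\bar P)$. In each block, the $(2,2)$ entry of $\Gamma$ is

$$\frac{\theta^2(\theta^{-2}+1-\theta^2)+\theta^4}{1+\theta^2}=1,$$

and so $\Gamma_{22}=I$.

Since $\Gamma_t$ commutes with $P_t$, the matrix $X(x_t)^{-1}D_tZ_t=tR_t^{-\top}P_t\Gamma_tR_t^{-1}$ is symmetric. By Proposition 1 (b), all the operators in the statement give the same value

$$\langle D_t,\mathcal HD_t\rangle=\operatorname{tr}(P_t^2\Gamma_t)\ \to\ \operatorname{tr}\big(\bar P^2\chi(\bar P)\big)=(1+2\theta^2-\theta^4)\|K\|_F^2.$$

The limit of (4.2) is thus at most $\psi_{1/2}(u)+2\theta^2\|K\|_F^2$. This is negative for small $\theta$.

(b) Take $B=0$ and $\Gamma_t=\operatorname{diag}(\bar\kappa^{-1}I,I)$. Then $R_t$ is a frame with $\Lambda=t^2\Gamma_t$, and $\kappa(w_t)\le\bar\kappa$. The number $\omega(\bar\kappa)$ is the arithmetic or the geometric mean of $\bar\kappa^{-1}$ and $1$, respectively. So (2.2) gives $\langle D_t,\mathcal HD_t\rangle\to2\omega(\bar\kappa)\|K\|_F^2$, and (4.2) tends to $\psi_{\omega(\bar\kappa)}(u)<0$.

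The last claim follows from (b) with large $\bar\kappa$. □

**Remark 5** Part (a) includes $T=I$. This is consistent with [17], where the unscaled equations are shown to be nonsingular, a weaker property than positive definiteness. The loss of curvature is caused by poor centrality. If $\psi_1>0$ on $\mathcal C\setminus\{0\}$, then the same holds for $\psi_c$ with some $c<1$, and Theorem 3 (a) applies when $\kappa(w)$ is close to one.

## 5 Examples

In this section, we separate the conditions of Section 3, apply Theorem 2 to a bilinear matrix inequality, and exhibit ascent directions near a regular solution.

**Example 1 (The classes are distinct).** For $n=1$ and $\gamma\ge0$, let

$$X(x)=e^{-\gamma x^2}\begin{bmatrix}1+x^2&x\\x&1\end{bmatrix},\qquad R=e^{-\gamma x^2/2}\begin{bmatrix}1&x\\0&1\end{bmatrix}.$$

Then $R^{-1}X(x+t)R^{-\top}=e^{-2\gamma xt}X(t)$. A scalar factor $e^{\ell t}$ replaces $(P,Q)$ by $(P+\ell I,\ Q+2\ell P+\ell^2I)$, which changes no $q_k$. It therefore suffices to test $x=0$ and $u=1$, where

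$$P=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad Q=\operatorname{diag}(2-2\gamma,\,-2\gamma).$$

For a unit vector $e$ whose first entry has square $s\in[0,1]$, we find

$$q_1(ee^\top)=2\gamma+2s-4s^2,\qquad q_2(ee^\top)=2\gamma+1-2s,\qquad q_3(ee^\top)=2\gamma+2-6s+4s^2.$$

Also, $\varphi(x)=2\gamma x^2$. Lemma 1 and Theorem 1 give the following thresholds.

| Property | Holds exactly when |
|---|---|
| $X$ is matrix concave | never |
| the NT rule is safe | $\gamma\ge1$ |
| the HKM rule is safe | $\gamma\ge1/2$ |
| the maximal rule is safe | $\gamma\ge1/8$ |
| $\varphi$ is convex | $\gamma\ge0$ |

**Example 2 (A Kronecker product bound).** Let $p,q\ge2$ and $0\preceq C\in\mathbf S^{pq}$. We seek a small Kronecker product that dominates $C$:

$$\begin{array}{ll}\underset{A\in\mathbf S^p,\ B\in\mathbf S^q}{\text{minimize}}&\operatorname{tr}A+\operatorname{tr}B,\\ \text{subject to}&X(A,B)\equiv\operatorname{diag}(A,\ B,\ A\otimes B-C)\succeq0.\end{array}$$

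In a direction $(A',B')$, the last block has $D=A'\otimes B+A\otimes B'$ and $E=2A'\otimes B'$. On $\Omega$ we have $(A\otimes B-C)^{-1}\succeq A^{-1}\otimes B^{-1}$, and hence

$$D(A\otimes B-C)^{-1}D-E\succeq(A'A^{-1}A')\otimes B+A\otimes(B'B^{-1}B')\succeq0.$$

Thus (C2) holds, and the two linear blocks make $\nabla^2\varphi$ positive definite. Any two points of $\Omega$ are joined to their sum by segments in $\Omega$, so $\Omega$ is connected. Since $\log\det(A\otimes B-C)\le q\log\det A+p\log\det B$, the function $F_{BP}$ is coercive and has a minimizer. By Theorem 2, Algorithm 1 with the exact Hessian and the HKM operator converges from every interior point, for every $\mu>0$.

On the other hand, (C1) fails. Let $A$ and $B$ both have the form $s\operatorname{diag}(1+t,1-t,1,\dots,1)$ with $s$ large, and let $v=e_1\otimes e_1+e_2\otimes e_2$. Then

$$v^\top(A\otimes B-C)v=2s^2(1+t^2)-v^\top Cv$$

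has a strict minimum at $t=0$, so it is not log-concave. Here $M=N$, and Theorem 1 shows that the NT matrix has a negative eigenvalue at some interior points.

**Example 3 (Ascent near a regular solution).** For $0<a<1$, consider

$$\text{minimize}\quad x_2-ax_1^2,\qquad\text{subject to}\quad\begin{bmatrix}1&x_1\\x_1&x_2\end{bmatrix}\succeq0.$$

The unique solution is $x^*=0$, with $Z^*=\operatorname{diag}(0,1)$. It is strictly complementary and nondegenerate, and $\psi_c(u)=2(c-a)u_1^2$ on $\mathcal C=\{u\mid u_2=0\}$. So the second order sufficient condition holds. By Theorems 3 and 4, the HKM matrix is positive definite at all nearby interior points if $a<1/2$, while the NT matrix has this property for no value of $a$.

Now let $a>1/2$, and fix $\nu>0$ and a small $r\ne0$. Substitute $x_1=r+x_1'$ and $x_2=r^2+2rx_1'+x_2'$. Then

$$X(x)=SX(x')S^\top,\qquad S=\begin{bmatrix}1&0\\r&1\end{bmatrix},$$

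and the objective becomes $x_2'-a(x_1')^2+2(1-a)rx_1'$ plus a constant. The extra linear term does not affect $M$.

In the variables $x'$ and $Z'=S^\top ZS$, take the point $w_t$ of Theorem 4 (a) with $\xi=(0,1)$, and let $\mu=t^2$. Then $\nabla F_{BP}=(2(1-a)r,\,0)$. For any mean operator, $M_{22}>0$, $H\succeq0$, and $M$ has a negative eigenvalue. Hence $\zeta\equiv M_{11}-M_{12}^2/M_{22}$ lies in $[-2a,0)$, and $M$ is nonsingular. Consequently,

$$-\Delta x^\top M\Delta x=-\frac{4(1-a)^2r^2}{\zeta}\ge\frac{2(1-a)^2r^2}{a}.$$

The remaining part of (2.3) is $O(t^2)$, because the numbers $\lambda_i/t^2$ tend to the positive eigenvalues of $\Gamma$. For small $t$, the Newton direction of every commuting scaling is therefore an ascent direction of $F$. Since $r$ is arbitrary, this happens in every neighborhood of $w^*$.

## 6 Concluding remarks

We have shown that the choice of scaling decides on which constraints the exact Hessian can be used safely. For convex objectives and affine equalities, the NT, HKM and maximal operators correspond to three strictly nested kinds of matrix log-concavity. Near a strictly complementary and nondegenerate KKT point, the HKM operator guarantees half of the sigma term, and no scaling guarantees more. Both results give a reason to prefer the HKM choice to the NT choice when the Lagrangian is not convex.

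Theorems 3 and 4 leave open the borderline case in which $\psi_{1/2}$ is semidefinite but singular on $\mathcal C$. They also do not give the best fraction over all scalings for a fixed finite $\bar\kappa$. The maximal operator and the correction of Remark 4 have not been tested numerically.
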